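# An Elementary Proof of the Excess Risk Bound for Empirical Bayes Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Yang (2021) proved an oracle inequality for the Empirical Bayes Variational Autoencoder (EBVAE) by combining Adamczak's concentration inequality with a peeling argument. In this paper, we give a short proof that invokes no concentration theorem. Its main ingredient is an exponential moment bound for clipped empirical processes, which follows from one quadratic inequality and Jensen's inequality. The proof gives explicit constants and removes one of the two conditions on the critical radius. We also show that the original statement needs a normalization of the envelope constant, which its proof uses tacitly. Our bound equals the original one under this normalization and corrects it otherwise.

## 1. Introduction

A variational autoencoder (Kingma and Welling, 2013) fits a latent variable model by maximizing a lower bound on the log-likelihood over an encoder and a decoder. EBVAE optimizes the prior of the latent variable as well. The main theorem of Tang and Yang (2021, Theorem 1) bounds the risk of this estimator by the best risk in the model plus a term determined by a local Rademacher complexity. It is the basis of their parametric, Gaussian and nonparametric rates.

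The loss is unbounded, and its envelope may have tails heavier than exponential. The hard step is therefore a deviation bound for the supremum of an unbounded empirical process, with the correct dependence on the variance. However, the oracle inequality needs only the upper tail, and it tolerates a constant factor in front of the expected supremum. We show that with these two relaxations the hard step can be proved in a few lines.

### 1.1. Related Work

The proof of Tang and Yang (2021) applies Theorem 4 of Adamczak (2008) on dyadic shells and takes a union bound. Adamczak's theorem in turn rests on three results: Talagrand's (1996) inequality in the form of Klein and Rio (2005), the Hoffmann-Jørgensen inequality, and Talagrand's Orlicz norm estimate for sums of random vectors (Ledoux and Talagrand, 1991, Theorem 6.21). Gassiat and Le Corff (2023) carried the parametric bound of Tang and Yang over to state space models.

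It is known that peeling can be replaced by rescaling within a star hull (Bartlett et al., 2005; Bartlett and Mendelson, 2006), and we use this device. The closest argument to ours is that of Lecué and Mendelson (2012), who use it for classes with a subexponential envelope, but still rely on Adamczak's theorem. In a bounded setting, Kanade et al. (2022) replace Talagrand's inequality by a bound for offset processes, derived from an exponential Efron–Stein inequality.

Talagrand's inequality itself has proofs by the entropy method (see Ledoux, 2019), by kernel methods (Panchenko, 2001), and by infimum convolution (Samson, 2007, following Maurey, 1991). Like these, our argument extends a one-variable inequality to a product space. Absorbing the other coordinates into arbitrary offsets is borrowed from the usual proof of the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). We do not know of an earlier source for the proof of Lemma 5 below, although the tail bounds it implies are known. Truncation of the envelope is standard. The scalar inequality behind our second moment bound is essentially Lemma 21 of Tang and Yang (2021), and applying it to the whole loss is an instance of the passage from a central condition to a Bernstein condition (van Erven et al., 2015).

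### 1.2. Summary of Contributions

1. *We prove the oracle inequality from first principles.*

   The only probabilistic inequalities we take for granted are those of Jensen and Markov. Adamczak's theorem and the three results behind it are replaced by a short induction (Lemma 5) and a direct computation with the envelope (Lemma 6). There is no entropy, contraction or peeling argument.

2. *We weaken the hypotheses and make the constants explicit.*

   The iterated logarithm condition on the critical radius paid for the union bound over shells, and is no longer needed.

3. *We determine when the original form of the remainder is valid.*

   It holds when $D\log^{1/\alpha}n$ is bounded away from zero, where $(\alpha,D)$ are the envelope constants. Proposition 4 shows that it can fail otherwise. Theorem 1 covers both regimes.

### 1.3. Notations

Let $x_1,\dots,x_n$, with $n\ge2$, be i.i.d. with density $p_{\mathcal D}$ on $\mathcal X$. We write $Pg=\int g\,p_{\mathcal D}$, $P_ng=n^{-1}\sum_i g(x_i)$, $\|g\|_2^2=Pg^2$ and $a\wedge b=\min\{a,b\}$. The Orlicz bound $\|F\|_{\psi_\alpha}\le D$ means $P\exp\{(|F|/D)^\alpha\}\le2$. The variables $\varepsilon_i$ are independent uniform signs, independent of the data.

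We adopt the usual measurability convention that suprema over function classes can be computed along countable subclasses. The original proof needs this too, since Adamczak's theorem concerns countable classes.

### 1.4. Organization

Section 2 recalls the estimator and Section 3 states the oracle inequality. Section 4 examines a two-point model, and Section 5 concludes. Appendix A proves the theorem and the key lemma. Appendix B contains the remaining proofs.

## 2. Empirical Bayes Variational Autoencoder

Let $\mathcal F=\mathcal F_{dd}\times\mathcal F_{ed}\times\mathcal F_{prior}$ be a family of triples $f=(p,q,\pi)$, each consisting of a decoder $p(x|z)$, an encoder $q(z|x)$ and a prior $\pi(z)$. The marginal density, the variational gap and the loss of $f$ are

$$
p_f(x)=\int p(x|z)\pi(z)\,dz,\qquad
\kappa_f(x)=D_{\rm KL}\Big(q(\cdot|x)\,\Big\|\,\frac{p(x|\cdot)\pi(\cdot)}{p_f(x)}\Big),\qquad
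m_f=\log\frac{p_{\mathcal D}}{p_f}+\kappa_f .
$$

The EBVAE estimator is any $\hat f\in\arg\min_{f\in\mathcal F}P_nm_f$. Integrating the loss gives the risk

$$
M(f)=Pm_f=D_{\rm KL}(p_{\mathcal D}\,\|\,p_f)+P\kappa_f\ \ge0 .
$$

Since $\kappa_f\ge0$, we also have

$$
Pe^{-m_f}\le\int p_f(x)\,dx=1. \tag{1}
$$

## 3. Main Theoretical Results

We work under the tail condition of Tang and Yang (2021).

**Assumption A** There are $\alpha,D>0$ such that the envelope $F=\sup_{f\in\mathcal F}\{|\log(p_f/p_{\mathcal D})|+\kappa_f\}$ satisfies $\|F\|_{\psi_\alpha}\le D$.

Let $f^*$ minimize $M$ over $\mathcal F$. The star hull of the shifted loss class and its local Rademacher complexity are

$$
\overline G^*=\{a(m_f-m_{f^*}):a\in(0,1],\ f\in\mathcal F\},\qquad
\overline R_n(\delta,\overline G^*)=\mathbb E\sup_{g\in\overline G^*,\ \|g\|_2\le\delta}\Big|\frac1n\sum_{i=1}^n\varepsilon_ig(x_i)\Big| .
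$$

Put $B_n=D\log^{1/\alpha}n$ and $\beta=\alpha\wedge1$.

**Theorem 1** *Suppose that Assumption A holds and that $\delta_n>0$ satisfies $\overline R_n(\delta_n,\overline G^*)\le\delta_n^2/B_n$. Then, with probability at least $1-9\exp\{-(n\delta_n^2/B_n^2)^\beta\}$,*

$$
M(\hat f)\le\inf_{\gamma>0}\Big\{(1+\gamma)\min_{f\in\mathcal F}M(f)+c_2\Big(1+\frac1\gamma\Big)\frac{\delta_n^2}{B_n\wedge B_n^2}\Big\},
$$

*where $c_2=24^3(3+2/\alpha)^{3/\alpha}$.*

**Remark 2** *Theorem 1 of Tang and Yang (2021) has the remainder $\delta_n^2/B_n$ and the failure probability $c_0\exp\{-c_1(n\delta_n^2/B_n^2)^\beta\}$, with constants depending only on $\alpha$. It assumes in addition that*

$$
(n\delta_n^2/B_n^2)^\beta\ge\log\log(D/\delta_n). \tag{2}
$$

*For $B_n\ge1$, Theorem 1 gives exactly their conclusion, with $c_0=9$ and $c_1=1$, and without (2). This covers all $n\ge3$ when $D\ge1$, and all large $n$ for any fixed $D$. If $B_n\ge b$ with $b\in(0,1)$, their conclusion holds with $c_2/b$ in place of $c_2$. Their proof also uses a lower bound on $B_n$: in proving their Lemma 11, they bound $2+B_n$ by a constant multiple of $B_n$. Section 4 shows that such a lower bound is necessary.*

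**Remark 3** *The main tool is Lemma 5. For centered functions $h$ of variance at most $\sigma^2$, it states that*

$$
\log\mathbb E\exp\Big(\sup_h\sum_i\big(h(x_i)\wedge1\big)\Big)\le n\sigma^2+3\,\mathbb E\sup_h\sum_ih(x_i).
$$

*The clipping occurs only on the left. We therefore never have to recenter a truncated class or estimate its complexity. What the clipping removes is bounded by a sum of i.i.d. real variables.*

## 4. Application to a Two-Point Model

When all densities in the model are very close to $p_{\mathcal D}$, the risk is quadratic in the size of the log-likelihood ratio. This accounts for the term $B_n^2$ in Theorem 1. A model with two decoders already shows the effect.

**Proposition 4** *Fix $\alpha>0$. For every sufficiently small $b>0$, there are a model, a sample size $n$ and numbers $D,\delta_n$ satisfying the hypotheses of Theorem 1 and condition (2), such that*

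$$
B_n=b,\qquad \frac{n\delta_n^2}{B_n^2}=b^{-1/2},\qquad \min_{f\in\mathcal F}M(f)=0,\qquad
\mathbb P\Big(M(\hat f)\ge\frac1{2\sqrt b}\cdot\frac{\delta_n^2}{B_n}\Big)\ge0.15 .
$$

As $b\to0$, the failure probability in Remark 2 tends to zero, while $1/(2\sqrt b)$ exceeds any constant. Hence the remainder $\delta_n^2/B_n$ cannot hold for all $D>0$ with constants depending only on $\alpha$.

## 5. Discussion

The proof uses only two properties of the EBVAE loss, namely (1) and the bound $|m_f|\le F$. Theorem 1 therefore holds for any empirical risk minimizer whose loss has these properties, including the maximum likelihood estimator. Lemma 5 says nothing about lower tails and loses a factor of 3 on the expected supremum, so it does not replace Talagrand's inequality where concentration around the mean is required. Bounding $\delta_n$ for particular encoders and decoders is a separate task, for which we refer to Section 4 of Tang and Yang (2021).

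## Appendix A. Proof of Main Results

Define

$$
K=(3+2/\alpha)^{1/\alpha}\ge1,\qquad \rho=KB_n,\qquad T=\frac F\rho\,\mathbf 1\{F>\rho\},
$$

so that $|m_f|\le F\le\rho(1+T)$ for every $f\in\mathcal F$. We use three lemmas, which control the clipped process, the large values of the envelope, and the second moment of the loss.

**Lemma 5** *Let $\mathcal H$ be a nonempty countable class of functions with $Ph=0$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal H$. Then, for every $n\ge1$,*

$$
\log\mathbb E\exp\Big(\sup_{h\in\mathcal H}\sum_{i=1}^n\big(h(x_i)\wedge1\big)\Big)\le n\sigma^2+3\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^nh(x_i).
$$

**Lemma 6** *Under Assumption A, $PT\le PT^2\le2/n$, and $\mathbb P\big(\sum_{i=1}^nT(x_i)>t\big)\le e^{2-t^\beta}$ for all $t>0$.*

**Lemma 7** *Under Assumption A, $\|m_f\|_2^2\le(2+\rho)M(f)+2\rho^2/n$ for all $f\in\mathcal F$.*

### A.1. Proof of Theorem 1

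Put $u=n\delta_n^2/B_n^2$. We may assume $u\ge1$, since otherwise the stated probability is negative.

*Step 1: a bound at radius $\delta_n$.* Let $\mathcal G=\{g\in\overline G^*:\|g\|_2\le\delta_n\}$, and let $(x_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(x_i,x_i')$ give

$$
\mathbb E\sup_{g\in\mathcal G}(P-P_n)g\le\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_i\big(g(x_i')-g(x_i)\big)\le2\overline R_n(\delta_n,\overline G^*)\le\frac{2\delta_n^2}{B_n}.
$$

Since $\rho\ge B_n$, the centered functions $h_g=(Pg-g)/(6\rho)$, $g\in\mathcal G$, satisfy

$$
nPh_g^2\le u,\qquad 3\,\mathbb E\sup_{g\in\mathcal G}\sum_ih_g(x_i)\le u .
$$

By Lemma 5, the variable $W=\sup_{g\in\mathcal G}\sum_i(h_g(x_i)\wedge1)$ has $\mathbb Ee^W\le e^{2u}$. Hence $\mathbb P(W>3u)\le e^{-u}$.

We have $|g|\le2\rho(1+T)$, so $|Pg|\le4\rho$ by Lemma 6. It follows that $h_g\le1+T$, and therefore $h_g\le(h_g\wedge1)+T$. By Lemma 6 again, outside an event of probability at most $e^{-u}+e^{2-u^\beta}\le9e^{-u^\beta}$, we have $\sum_ih_g(x_i)\le W+\sum_iT(x_i)\le4u$ for all $g\in\mathcal G$. Equivalently,

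$$
(P-P_n)g\le24K\,\delta_n^2/B_n\qquad\text{for all }g\in\mathcal G. \tag{3}
$$

*Step 2: rescaling.* Assume (3), and put

$$
\hat g=m_{\hat f}-m_{f^*},\qquad \Delta=P\hat g\ge0,\qquad s=\max\{\delta_n,\|\hat g\|_2\},\qquad r=(2+\rho)\,\delta_n^2/B_n^2 .
$$

Since $(\delta_n/s)\hat g\in\mathcal G$ and $P_n\hat g\le0$, inequality (3) gives $\Delta\le24K\delta_ns/B_n$.

Both $\delta_n^2$ and $\rho^2/n$ are at most $\rho^2u/n\le(2+\rho)r$. Lemma 7 and $0\le M(f^*)\le M(\hat f)$ thus give $s^2\le4(2+\rho)(M(\hat f)+2r)$. Consequently,

$$
\Delta^2\le(48K)^2\,r\,\big(M(f^*)+\Delta+2r\big).
$$

Let $\gamma>0$. If $\Delta>\max\{\gamma M(f^*),2r\}$, the last factor is at most $(2+1/\gamma)\Delta$, so $\Delta\le(48K)^2(2+1/\gamma)r$. In every case,

$$
\Delta\le\gamma M(f^*)+2(48K)^2(1+1/\gamma)\,r .
$$

Finally, $r\le3K\delta_n^2/(B_n\wedge B_n^2)$ and $6K(48K)^2=(24K)^3=c_2$. The event (3) does not depend on $\gamma$, so we may take the infimum over $\gamma$. ∎

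### A.2. Proof of Lemma 5

By monotone convergence we may assume that $\mathcal H$ is finite. All expectations below are then finite. We show by induction on $n$ that, for all real offsets $(b_h)_{h\in\mathcal H}$,

$$
\log\mathbb E\exp\max_h\Big\{b_h+\sum_{i=1}^n\big(h(x_i)\wedge1\big)\Big\}\le n\sigma^2+\mathbb E\max_h\Big\{b_h+3\sum_{i=1}^nh(x_i)\Big\}. \tag{4}
$$

The lemma is the case $b_h\equiv0$.

*One observation.* Adding a constant to all offsets shifts both sides equally, so assume $\max_hb_h=b_{h_0}=0$. Let $A=\max_h\{b_h+(h(x_1)\wedge1)\}$. Then $h_0(x_1)\wedge1\le A\le1$, and hence

$$
\mathbb E(1-A)^2\le\mathbb E\big(1-h_0(x_1)\big)^2\le1+\sigma^2 .
$$

For $a\le1$ we have $e^a\le1+a+a^2=3a+(1-a)^2$. Therefore

$$
\log\mathbb Ee^A\le\mathbb Ee^A-1\le\sigma^2+3\,\mathbb EA .
$$

Since every $b_h\le0$, we have $3A\le\max_h\{b_h+3h(x_1)\}$. This proves (4) for $n=1$.

*Induction step.* Let $\mathbb E'$ integrate over $x_1,\dots,x_{n-1}$ and $\mathbb E''$ over $x_n$. Put $S_h=\sum_{i<n}(h(x_i)\wedge1)$ and

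$$
U=\max_h\{b_h+S_h+3h(x_n)\},\qquad V=(n-1)\sigma^2+\mathbb E'\max_h\Big\{b_h+3\sum_{i=1}^nh(x_i)\Big\}.
$$

The variable $V$ depends only on $x_n$. The case $n-1$, with offsets $b_h+3h(x_n)$, says that $\mathbb E'e^{U-V}\le1$. The case of one observation, with offsets $b_h+S_h$, followed by Jensen's inequality, gives

$$
\mathbb E''\exp\max_h\{b_h+S_h+(h(x_n)\wedge1)\}\le e^{\sigma^2+\mathbb E''U}\le e^{\sigma^2+\mathbb E''V}\,\mathbb E''e^{U-V}.
$$

Applying $\mathbb E'$ shows that the left side of (4) is at most $\sigma^2+\mathbb E''V$, which is the right side of (4). ∎

## Appendix B. Remaining Proofs

### B.1. Proof of Lemma 6

On $\{F>\rho\}$ we have $T>1$. Using $n\ge2$ and $2^y\ge y$, we obtain on this set

$$
e^{(F/D)^\alpha}=n^{(3+2/\alpha)T^\alpha}\ge n\cdot4^{T^\alpha}\cdot\big(2^{T^\alpha}\big)^{2/\alpha}\ge n\,e^{T^\beta}\,T^2 .
$$

Assumption A thus gives $P(T^2e^{T^\beta})\le2/n$. Since $T$ is either zero or greater than one, it follows that $PT\le PT^2\le2/n$ and $Pe^{T^\beta}\le1+2/n$. As $t\mapsto t^\beta$ is subadditive,

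$$
\mathbb E\exp\Big\{\Big(\sum_{i=1}^nT(x_i)\Big)^\beta\Big\}\le\big(Pe^{T^\beta}\big)^n\le e^2 .
$$

Markov's inequality completes the proof. ∎

### B.2. Proof of Lemma 7

Let $\varphi(y)=e^{-y}-1+y\ge0$. We claim that $y^2\le(2+\rho)\varphi(y)$ for all $y\le\rho$. For $y\le0$, this follows from $\varphi(y)\ge y^2/2$. For $y\ge0$, the function $(2+y)\varphi(y)-y^2$ vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$, which proves the claim.

Considering $\{F\le\rho\}$ and its complement separately, we get

$$
m_f^2\le(2+\rho)\varphi(m_f)+\rho^2T^2 .
$$

Now integrate, using $P\varphi(m_f)\le M(f)$ from (1) and $PT^2\le2/n$ from Lemma 6. ∎

### B.3. Proof of Proposition 4

Take $n=\lceil b^{-3}\rceil$, $D=b\log^{-1/\alpha}n$ and $\delta_n=b^{3/4}n^{-1/2}$. Then $B_n=b$, $n\delta_n^2/B_n^2=b^{-1/2}$ and $\delta_n^2/B_n=\sqrt b/n$.

Let the data and latent spaces be $[0,1]$. Let $p_{\mathcal D}$, the only prior and the only encoder all be uniform. Let $\xi=1$ on $[0,1/2]$ and $\xi=-1$ elsewhere, and take the two decoders

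$$
p_0(x|z)=1,\qquad p_1(x|z)=1+\xi(x)/\sqrt n .
$$

Both posteriors are uniform, so the variational gaps vanish. The corresponding triples $f_0,f_1$ have losses $m_{f_0}=0$ and $m_{f_1}=-\log(1+\xi/\sqrt n)$, and risks

$$
M(f_0)=0,\qquad M(f_1)=-\frac12\log\Big(1-\frac1n\Big)\ge\frac1{2n}=\frac1{2\sqrt b}\cdot\frac{\delta_n^2}{B_n}.
$$

We check the hypotheses as $b\to0$.

- Since $F\le2/\sqrt n$, we have $F/D\le2\sqrt b\,\log^{1/\alpha}n\to0$. So Assumption A holds.
- The class $\overline G^*$ consists of multiples of one function. The Cauchy–Schwarz inequality gives $\overline R_n(\delta_n,\overline G^*)\le\delta_n/\sqrt n\le\delta_n^2/B_n$.
- The left side of (2) is $b^{-\beta/2}$ and the right side is $O(\log\log(1/b))$. So (2) holds.

Finally, $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, so $nP_nm_{f_1}\le1-n^{-1/2}\sum_i\xi(x_i)$. Thus $\hat f=f_1$ whenever $n^{-1/2}\sum_i\xi(x_i)>1$. By the central limit theorem, the probability of this event tends to $\mathbb P(\mathcal N(0,1)>1)>0.15$. ∎
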